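# Estimating an Unknown Drift Together with the Density of Random Shifts in Equations Driven by Weighted Fractional Brownian Motion

Claude

*Autonomous unpublished manuscript*

**Abstract** We observe $n$ independent paths of $dX=S(X+\psi)\,dt+\varepsilon\,dB_{a,b}$, $X(0)=0$, on a fixed time interval, where $B_{a,b}$ is a weighted fractional Brownian motion with $0<b<1\wedge(1+a)$. The random effects $\psi$ are hidden, and both their density $f$ and the drift $S$ are unknown. We assume that $S$ is dissipative, Lipschitz and of Hölder smoothness $s\ge2$, and that $f$ is bounded, and bounded below on an interval around the equilibrium. Inside that interval we estimate $S$ uniformly, in probability, at the rate
$$n^{-s}+(\varepsilon^2/n)^{s/(2s+1)}+(\varepsilon\log^3(e/\varepsilon))^s .$$
No smoothness of $f$ is needed. For $a+b<1$ and $\varepsilon=n^{-\nu}$, this rate is minimax if $\nu>1/(2s-1)$, and minimax up to logarithms for all other $\nu>0$. If $f$ has smoothness $\delta\le s-1$ and $\nu>1/(2\delta+1)$, we also estimate $f$ on the same interval at the rate $n^{-\delta/(2\delta+1)}$ of directly observed effects.

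**Keywords** Weighted fractional Brownian motion, Random effect, Unknown drift, Minimax rate, Incidental parameters

**AMS 2010 subject classifications** 60G22, 62G05, 62M09

## 1. Introduction

The weighted fractional Brownian motion (wfBm) of Bojdecki, Gorostiza and Talarczyk [1] is a Gaussian noise that combines long memory with nonstationary increments. Ennaji, El Maroufy and El Omari [2] use it to drive stochastic differential equations with random effects. In the line of [3, 4], they estimate each effect by inverting the drift and then apply a kernel estimator. For a density of smoothness $\delta$, they obtain an $\mathbb L^2$ error of order $\varepsilon^{\delta/(2\delta+3)}$.

This method needs the drift to be known exactly. We remove that requirement for the class singled out in [2, Subsection 3.4],
$$dX^i(t)=S(X^i(t)+\psi_i)\,dt+\varepsilon\,dB^i_{a,b}(t),\qquad X^i(0)=0,\quad 0\le t\le T,\quad i=1,\dots,n.\tag{1}$$
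The processes $X^i+\psi_i$ all obey the same equation, but only their increments are recorded. Locating a subject requires the drift, and estimating the drift requires the locations. Moreover, a subject can be located only up to an error of order $\varepsilon$, however large $n$ is.

Suppose that $S$ is dissipative, Lipschitz and $s$-smooth with $s\ge 2$, and that $f$ is bounded, and bounded below around the zero of $S$. We estimate $S$ there, in probability, at the rate
$$\varrho=n^{-s}+(\varepsilon^2/n)^{s/(2s+1)}+\bar\varepsilon^{\,s},\qquad \bar\varepsilon=\varepsilon\log^3(e/\varepsilon).\tag{2}$$
The accuracy can thus be far better than the accuracy $\varepsilon$ of the individual locations. For $a+b<1$, we show that each term is unavoidable where it dominates, the last one up to logarithms, even if $f$ is known. The first two terms arise because the flow never crosses the equilibrium, so that only the few subjects near it connect the two halves of the graph of $S$. The third arises because the location error erases the phase of fast oscillations of $S$. For $\delta\le s-1$, we then estimate $f$ locally in $\mathbb L^2$ at the rate $n^{-\delta/(2\delta+1)}+\bar\varepsilon^{\,\delta}$.

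Nonparametric drift estimation from independent paths is studied in [5, 6], with the state fully observed. The closest problem with hidden shifts is curve registration, in which a fixed curve is translated in time and observed in white noise. Castillo and Loubes [7] estimate the law of the shifts, Bigot and Gadat [8] estimate the curve when that law is known, and Bigot and Gendre [9] align the curves before averaging. In (1) the shift acts on the state, the noise feeds back through the unknown function, and each subject explores only a piece of it. We know of no earlier rate for (1) with $S$ unknown.

Several ideas are borrowed. Replacing a hidden state by an observed increment is a delay embedding in the sense of Takens [10]. Our bias correction is an iterated bootstrap [11], used to build moment conditions that are nearly free of the effects, as in functional differencing [12, 13]. For corrections of the leading bias in the distribution of noisy effects, see [14]. The logarithm in our lower bound has the same origin as in errors-in-variables regression [15].

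Section 2 collects the facts needed about the noise. Section 3 constructs the estimators and states the results, and Section 4 concludes. All proofs are in the Appendix.

We write $\lfloor x\rfloor$ for the largest integer strictly below $x$, and $G_h=h^{-1}G(\cdot/h)$ for any kernel $G$. For a function on $[0,T]$, $\|\cdot\|$ is the supremum norm, and $\|\cdot\|_b$ is the sum of this norm and the $b$-Hölder seminorm. Positive constants $c,C$ may change from line to line. They never depend on $n$, $\varepsilon$, the bandwidths, or the particular $S$ and $f$.

## 2. Weighted fractional Brownian motion

As in [2], we assume throughout that $a>-1$ and $0<b<1\wedge(1+a)$. The process $B=B_{a,b}$ is centered and Gaussian, with
$$\mathbb E\,B(t)B(t')=\int_0^t\!\!\int_0^{t'} b\,(v\wedge v')^a|v-v'|^{b-1}\,dv'\,dv.\tag{3}$$
Let $\mathcal H$ be its Cameron–Martin space on $[0,T]$.

**Lemma 1**

(i) $\mathbb E\exp(c\|B\|_b^2)<\infty$ for some $c>0$.

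(ii) For $0<t<t+\Delta\le T$, put $\xi=(B(t+\Delta)-B(t))/\Delta$ and $k(\cdot)=\mathbb E[\xi B(\cdot)]$. Then $\mathbb E\xi^2\le Ct^{-1}\Delta^{b-1}$ and $\|k\|\le C/t$.

(iii) If $a+b<1$, then $\|\int_0^\cdot v(t)\,dt\|_{\mathcal H}\le C\|v\|_b$ for every $b$-Hölder function $v$.

## 3. Main results

In (1), the $\psi_i$ are i.i.d. with density $f$, and the $B^i$ are independent copies of $B$, independent of the effects. The numbers $a,b,\varepsilon$ and the constants below are known.

- $\mathbf H_1$ **(Dissipativity).** $S(0)=0$ and $S'\le -M<0$.
- $\mathbf H_2$ **(Smoothness).** For some $s\ge2$ and $R\ge M$, the derivatives $S',\dots,S^{(\lfloor s\rfloor)}$ are bounded by $R$, and $S^{(\lfloor s\rfloor)}$ is $(s-\lfloor s\rfloor)$-Hölder with constant $R$.
- $\mathbf H_3$ **(Coverage).** $f\le R$ on $\mathbb R$, and $f\ge\mu>0$ on $[-1,1]$.

Let $\Sigma$ be the class of drifts satisfying $\mathbf H_1$ and $\mathbf H_2$, and $\mathcal F$ the class of densities satisfying $\mathbf H_3$. A common translation of $S$ and $f$ leaves the data unchanged, and the condition $S(0)=0$ removes this ambiguity. We estimate on $[-r,r]$ for a fixed $r\in(0,1)$, and put $r'=(1+r)/2$.

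### 3.1. Construction of the drift estimator

Let $\tau=T/4$, and let $y_t(x)$ solve $\dot y=S(y)$, $y_0=x$. The displacement $D(x)=y_\tau(x)-x$ satisfies $-1\le D'\le-c$, so it has a bi-Lipschitz inverse $\Psi$. Define
$$V_\Delta(z)=\frac{y_\Delta(\Psi(z))-\Psi(z)}{\Delta},\qquad F(z)=2\tau V_{2\tau}(z)-z .$$
A superscript indicates the drift when needed. The map $F$ sends one displacement to the next, and therefore
$$\Psi(z)=\Psi(F(z))-z .\tag{4}$$

For an observed path put $Z_t=X(t+\tau)-X(t)$. Without noise, the mean velocity on $[t,t+\Delta]$ equals $V_\Delta(Z_t)$. This relation involves observed quantities only. The long lag $\Delta=2\tau$ will give $\Psi$ through (4), and short lags will then give $S$.

Take a bandwidth $h$, put $\lambda=\log(1/h)$, and assume
$$h\le h_0,\qquad \varepsilon\lambda^3\le h,\tag{5}$$
where $h_0$ is a small constant. For integers $1\le|j|\le1/h$, set
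$$z_j=jh,\qquad \theta_j=\tau/\log^2(e|j|).$$
Let $\mathcal J$ be the set of pairs $(j,\Delta)$ with $\Delta\in\{2\tau,\,2\tau/|j|\}$. With $K=1/\cosh$, define
$$Q^S_{j,\Delta}(X)=\frac1{\theta_j}\int_{\theta_j}^{2\theta_j}K_h(Z_t-z_j)\Big[\frac{X(t+\Delta)-X(t)}{\Delta}-V^S_\Delta(Z_t)\Big]dt .$$

This residual has a bias that depends on the hidden effect. To remove it, fix an even kernel $G$, equal to a polynomial times $e^{-x^2}$, with integral one and vanishing moments of orders $1,\dots,\lfloor s\rfloor$. The regularized drift is
$$S_h=S\star G_h-(S\star G_h)(0).$$
For $\zeta\in\mathbb R$ and a continuous $w$ with $w(0)=0$, let $X^S(\zeta,w)$ solve (1) with effect $\Psi^S(\zeta)$ and with $w$ in place of $\varepsilon B$. Let $Z^S_t(\zeta,w)$ be the corresponding increments, so that $Z^S_0(\zeta,0)=\zeta$. Put $w^*=\varepsilon B\,\mathbb 1_{\{\|B\|\le\lambda\}}$, $m=\lceil2s\lambda\rceil$, and
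$$\beta^S_{j,\Delta}(\zeta)=\mathbb E\,Q^S_{j,\Delta}(X^S(\zeta,\varepsilon B)),\qquad A^S\phi(\zeta)=\mathbb E\,\phi\big(Z_0^{S_h}(\zeta,w^*)\big),\qquad \Gamma^S=\sum_{k=0}^{m-1}(I-A^S)^k .$$
The corrected residual is
$$U^S_{j,\Delta}(X)=Q^S_{j,\Delta}(X)-\gamma^S_{j,\Delta}(Z_0),\qquad \gamma^S_{j,\Delta}=\Gamma^S\beta^{S_h}_{j,\Delta}.$$
It does not involve $f$.

Fix a sequence that is dense in $\Sigma$ for locally uniform convergence. The estimator $\widehat S$ is its first element $\widetilde S$ such that
$$\Big|\frac1n\sum_{i=1}^nU^{\widetilde S}_{j,\Delta}(X^i)\Big|\le2h^s\theta_j\qquad\text{for all }(j,\Delta)\in\mathcal J .\tag{6}$$
If there is none, or if $h>h_0$, put $\widehat S(x)=-Mx$.

Two lemmas drive the analysis. For $S,\widetilde S\in\Sigma$, write $g=\widetilde S-S$ and
$$\omega(x)=e^{\lambda^{3/2}(|x|-r)_+},\qquad \Omega=\omega\circ\Psi^S,\qquad \rho=\sup_{\mathbb R}\frac{|g|}{\omega},\qquad \rho_1=\sup_{\mathbb R}\frac{|g|+|g'|}{\omega}.$$
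The weight $\omega$ discounts the region where there may be no subjects. For a small constant $c_1$, also put
$$\ell_j=\theta_j|z_j|,\qquad \Phi_j(\zeta)=\ell_j^{-1}e^{-c_1|\zeta-z_j|/\ell_j}.$$
Note that $ch\le\ell_j\le C\lambda^{-2}$ and $\theta_j\ge c\lambda^{-2}$.

**Lemma 2**
Under (5), for all $S,\widetilde S\in\Sigma$, $(j,\Delta)\in\mathcal J$ and $\zeta\in\mathbb R$,
$$\big|\mathbb E\,U^S_{j,\Delta}(X^S(\zeta,\varepsilon B))\big|\le C\varepsilon h^{s-1}\Phi_j(\zeta).$$
Moreover, on $\mathbb R$,
$$|\gamma^S_{j,\Delta}|\le C\varepsilon\Phi_j,\qquad |\gamma^{\widetilde S}_{j,\Delta}-\gamma^S_{j,\Delta}|\le C\lambda^{-2}\rho\,\Omega\,\Phi_j .$$

Next let $e_\Delta=V^{\widetilde S}_\Delta-V^S_\Delta$. Put $\Lambda_{j,\Delta}=\rho_1\wedge(\rho/|z_j|)$ if $\Delta=2\tau$, and $\Lambda_{j,\Delta}=\rho_1$ otherwise.

**Lemma 3**
Assume (5), and let $S,\widetilde S\in\Sigma$.

(i) For all $z\in\mathbb R$ and $(j,\Delta)\in\mathcal J$,
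$$|e_\Delta(z)-e_\Delta(z_j)|\le C\Lambda_{j,\Delta}\,\Omega(z_j)\,|z-z_j|\,e^{C\lambda^{3/2}|z-z_j|}.$$

(ii) Suppose that, for all $(j,\Delta)\in\mathcal J$ with $|\Psi^S(z_j)|\le r'$,
$$|e_\Delta(z_j)|\le C_1\Omega(z_j)\big(h^s\theta_j+\lambda^{-2}\rho+h\Lambda_{j,\Delta}\big).\tag{7}$$
Then $\rho\le Ch^s$, where $C$ and $h_0$ may depend on $C_1$.

### 3.2. Risk bounds for the drift

**Theorem 1**
Let $\eta\in(0,1)$, and let $\varrho$ be given by (2). There are constants $L\ge 1$ and $C$ such that, for all $n\ge1$ and $\varepsilon\in(0,1]$, the estimator with $h=L\varrho^{1/s}$ satisfies
$$\sup_{S\in\Sigma,\ f\in\mathcal F}\ \mathbb P\Big(\sup_{[-r,r]}|\widehat S-S|>C\varrho\Big)\le\eta .$$

The lower bound holds for a weaker loss, which forgives an error in the position of the origin:
$$d(\widehat S,S)=\inf_{|v|\le r/2}\int_{-r}^r|\widehat S(x)-S(x+v)|\,dx .$$

**Theorem 2**
Let $a+b<1$ and $M<1<R$, and let $f$ be known and equal to the standard Gaussian density $f_0$. Put
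$$\underline\varrho=\Big(\frac{\varepsilon}{\sqrt{\log n}}\Big)^s+\Big[n^{-s}+(\varepsilon^2/n)^{s/(2s+1)}\Big]\mathbb 1_{\{n\le\varepsilon^{1-2s}\}} .$$
There are $c>0$ and $n_0$ such that, for all $n\ge n_0$, all $\varepsilon\in(0,1]$ and every estimator $\widehat S$ based on the complete paths,
$$\sup_{S\in\Sigma}\mathbb P\big(d(\widehat S,S)\ge c\,\underline\varrho\big)\ge\tfrac14 .$$

Let $\mathcal R_n$ be the infimum of the uniform errors on $[-r,r]$ that some estimator guarantees with probability $1-\eta$ over $\Sigma\times\mathcal F$. Since $f_0\in\mathcal F$ when $\mu\le1/5$ and $R>1$, the two theorems give the following.

**Corollary 1**
Let $a+b<1$, $M<1<R$, $\mu\le1/5$, $\eta<1/4$ and $\varepsilon=n^{-\nu}$. As $n\to\infty$:

| Noise exponent | Order of $\mathcal R_n$ |
|---|---|
| $\nu\ge s$ | $n^{-s}$ |
| $1/(2s-1)<\nu\le s$ | $(\varepsilon^2/n)^{s/(2s+1)}$ |
| $0<\nu\le1/(2s-1)$ | between $\varepsilon^s(\log n)^{-s/2}$ and $\varepsilon^s(\log n)^{3s}$ |

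### 3.3. Estimation of the random effects and of their density

By Gronwall's lemma, $|X^i(\tau)-D(\psi_i)|\le C\varepsilon\|B^i\|$, and $|D^{\widehat S}-D|\le C\sup_{[-r,r]}|\widehat S-S|$ on $[-r,r]$. Theorem 1 therefore yields estimates of the individual effects.

**Corollary 2**
Under $\mathbf H_1$–$\mathbf H_3$, put $\widehat\psi_i=\Psi^{\widehat S}(X^i(\tau))$. With probability at least $1-\eta$, every $i$ with $|\psi_i|\le r$ satisfies
$$|\widehat\psi_i-\psi_i|\le C(\varepsilon\|B^i\|+\varrho).$$

Let $\mathcal F_\delta$ be the set of $f\in\mathcal F$ in the Nikol'ski class used in [2], that is, with
$$\|f^{(\lfloor\delta\rfloor)}(\cdot+t)-f^{(\lfloor\delta\rfloor)}\|_{\mathbb L^2(\mathbb R)}\le R|t|^{\delta-\lfloor\delta\rfloor}\quad\text{for all }t.$$
Compute $\widehat S$ from the first $n_1=\lceil n/2\rceil$ subjects. Put $h'=n^{-1/(2\delta+1)}\vee\bar\varepsilon$, build $\Gamma^{\widehat S}$ with $h'$ in place of $h$, and define
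$$\widehat f(x)=\frac1{n-n_1}\sum_{i>n_1}\big(\Gamma^{\widehat S}\phi_x\big)(X^i(\tau)),\qquad \phi_x(\zeta)=G_{h'}\big(\Psi^{\widehat S_{h'}}(\zeta)-x\big).$$
If $h'>h_0$, put $\widehat f=0$.

**Theorem 3**
Let $0<\delta\le s-1$.

(i) For every $\eta\in(0,1)$, apply Theorem 1 with $(r',\eta/2)$ to define $\widehat S$. There is $C$ such that, for all $n\ge2$ and $\varepsilon\in(0,1]$,
$$\sup_{S\in\Sigma,\ f\in\mathcal F_\delta}\mathbb P\Big(\|\widehat f-f\|_{\mathbb L^2(-r,r)}>C\big(n^{-\delta/(2\delta+1)}+\bar\varepsilon^{\,\delta}\big)\Big)\le\eta .$$

(ii) Let $a+b<1$ and $\mu\le1/5$, and let $R$ and $n$ be large enough. Suppose that $S(x)=-x$ is known. For every estimator there is $f\in\mathcal F_\delta$ under which, with probability at least $1/4$, its $\mathbb L^2(-r,r)$ error is at least
$$c\big(n^{-\delta/(2\delta+1)}+(\varepsilon/\sqrt{\log n})^\delta\big).$$

Part (ii) is a standard bound of deconvolution type, included for comparison. Under its conditions, with $M\le 1$, $\varepsilon=n^{-\nu}$ and $\nu>1/(2\delta+1)$, not knowing the drift costs nothing in the rate.

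### 3.4. Special cases

The Langevin drift $-2z+3$ of [2] satisfies $\mathbf H_1$ and $\mathbf H_2$ for every $s\ge2$ once the origin is moved to $3/2$. Gaussian effects satisfy $\mathbf H_3$.

The cubic drift $-z-z^3$ of [2] is not globally Lipschitz. If the effects are bounded and satisfy $\mathbf H_3$, it can be modified outside a large interval so as to satisfy $\mathbf H_1$ and $\mathbf H_2$. By Lemma 1(i), this changes the data with probability at most $Cne^{-c/\varepsilon^2}$, which is then added to $\eta$ in the upper bounds.

## 4. Conclusion

Under $\mathbf H_1$–$\mathbf H_3$ and small noise, the drift in (1) can be recovered from increments alone, along with the effects and their density. For $a+b<1$ the minimax rate for the drift has three regimes. We have found its exact order in the first two, while a logarithmic gap remains in the third. Our upper bounds do not give consistency at fixed $\varepsilon$, where Theorem 2 excludes polynomial rates for $a+b<1$. Optimality for $a+b\ge1$ also remains open.

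## Appendix

We write $\mathcal E$ for a factor $C\exp(C\|w\|/h)$. When $w=\varepsilon B$ and $\varepsilon\le h$, all its moments are bounded, by Lemma 1(i).

**Proof of Lemma 1.**
By (3), for $t'<t$,
$$\mathbb E(B(t)-B(t'))^2=2\int_{t'}^tv^a(t-v)^b\,dv\le Ct^a(t-t')^{1+b}\le C(t-t')^{1+b+(a\wedge0)}.$$
The last exponent exceeds $2b$, so the theorems of Kolmogorov and Fernique give (i). The middle bound gives the variance in (ii). The integral over $v'\in[0,T]$ of the kernel in (3) is at most $Cv^a\le C/v$, which bounds $k$.

For (iii), put $H=(1+a+b)/2<1$ and $q=(1+a-b)/2>0$. Given a step function $\varphi$ on $[0,T]$, set $\varphi_*(x)=e^{Hx}\varphi(e^x)$. Then
$$\mathbb V\mathrm{ar}\int\varphi\,dB=\iint\varphi_*(x)\varphi_*(x')\,\kappa(x-x')\,dx\,dx',\qquad \kappa(x)=b\,e^{-q|x|}(1-e^{-|x|})^{b-1}.$$
The binomial series gives $\kappa(x)=\sum_{l\ge0}\kappa_le^{-(q+l)|x|}$ with $\kappa_l\ge c(1+l)^{-b}$. Keeping only the terms $|u|\le l\le2|u|+1$, we see that the Fourier transform of $\kappa$ at $u$ is
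$$\sum_l\frac{2\kappa_l(q+l)}{(q+l)^2+u^2}\ge c(1+|u|)^{-b}.$$

Extend $v$ to a function that vanishes beyond $2T$ and has comparable Hölder norm, and put $v_*(x)=e^{(1-H)x}v(e^x)$. Since $H<1$, we have $\|v_*\|_{\mathbb L^2}\le C\|v\|_b$ and $\|v_*(\cdot+x)-v_*\|_{\mathbb L^2}\le C\|v\|_b|x|^b$. So the Sobolev norm of $v_*$ of order $b/2$ is at most $C\|v\|_b$. By Plancherel's theorem,
$$\Big|\int\varphi v\Big|=\Big|\int\varphi_*v_*\Big|\le C\|v\|_b\Big(\mathbb V\mathrm{ar}\int\varphi\,dB\Big)^{1/2}.$$
This is the dual form of (iii). □

**Two auxiliary lemmas.**
The function $S_h$ is entire, and
$$(S\star G_h)(x+iv)=\int S(x-hy)\,G(y+iv/h)\,dy,\qquad \int G(y+iv/h)\,dy=1.$$
Taylor's formula gives, on $\mathbb R$,
$$|S_h-S|+h|S_h'-S'|\le Ch^s.\tag{8}$$
At $x+iv$ with $|v|\le h$, the same representation gives
$$|S_h'-S'(x)|\le Ch,\qquad |S_h''|\le C,\qquad |\widetilde S_h-S_h|+h|\widetilde S_h'-S_h'|\le C\rho\,\omega(x).\tag{9}$$
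In particular, $\operatorname{Re}S_h'\le-M/2$ there.

For a drift in $\Sigma$ or its regularization, write $Y=\Psi(\zeta)+X(\zeta,w)$ and
$$N_t(\zeta,w)=\frac1\Delta\int_t^{t+\Delta}S(Y_v)\,dv-V_\Delta(Z_t).$$
Thus $N_t(\zeta,0)=0$. Let $\mathcal D=\{|\operatorname{Im}\zeta|<c_0h\}$, for a small constant $c_0$. In the next lemma $w$ is real, and $\zeta$ is real unless all drifts involved are regularized, in which case $\zeta\in\mathcal D$ is allowed.

**Lemma 4**

(i) The first derivatives of $\Psi,V_\Delta,Z_t,N_t$ in $\zeta$ and in $w$ are bounded by $C$. For a regularized drift, these functions are holomorphic in $\zeta\in\mathcal D$, and $|\operatorname{Im}Z_t|\vee|\operatorname{Im}\Psi|\le h$.

(ii) Compare a first drift, $S$ or $S_h$, with a second drift from $\Sigma$ or its regularizations. Let $d_0$ and $d_1$ bound the differences of the drifts and of their derivatives on
$$|\operatorname{Re}y|\le|\Psi^S(\operatorname{Re}\zeta)|+C(h+\|w\|),$$
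where $y$ is real, or $|\operatorname{Im}y|\le h$ in the complex case. Then $\Psi,V_\Delta,Z_t,N_t$, and the drift along $y_t(\Psi(\zeta))$, differ by at most $Cd_0$. The derivatives in (i) differ by at most $C(d_0+d_1)$.

(iii) Put $\zeta_t=Z_t(\operatorname{Re}\zeta,0)$. Then $|Z_t-\zeta_t|\le C(h+\|w\|)$, and for $c_1$ small enough,
$$\frac1{\theta_jh}\int_{\theta_j}^{2\theta_j}e^{-|\zeta_t-z_j|/(2h)}\,dt\le C\Phi_j(\operatorname{Re}\zeta).$$

On the region in (ii) we have $\omega\le\mathcal E\,\Omega(\operatorname{Re}\zeta)$.

*Proof.* We have $\partial_xy_t=\exp\int_0^tS'(y_v)\,dv$, so $|\partial_xy_\tau|\le q:=e^{-M\tau/2}$. The point $\Psi(\zeta)$ is the fixed point of the contraction $x\mapsto y_\tau(x)-\zeta$.

For a regularized drift and $|\operatorname{Im}x|\le ch$, Gronwall's lemma keeps the solution, for any $w$, within $C|\operatorname{Im}x|<h$ of the real solution started at $\operatorname{Re}x$. The contraction preserves the strip $|\operatorname{Im}x|\le ch$ when $|\operatorname{Im}\zeta|\le(1-q)ch$. So $\Psi$ is holomorphic there, and all compositions are defined if $c_0$ is small.

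Next,
$$\Psi'=\frac1{\partial_xy_\tau-1},\qquad V_\Delta'=\frac{\Psi'}{\Delta}\int_0^\Delta S'(y_t)\,\partial_xy_t\,dt,\qquad \partial_kY=k+\int_0^\cdot S'(Y)\,\partial_kY\,dt,$$
where $\partial_k$ is the derivative in $w$ in the direction $k$. Hence all derivatives in (i) are bounded Lipschitz functionals of $S'$ along three trajectories: $y_\cdot(\Psi(\zeta))$, $Y$ and $y_\cdot(\Psi(Z_t))$. This proves (i).

Real noiseless trajectories move towards zero, so for the first drift these three trajectories lie in the region of (ii). By Gronwall's lemma and the contraction property, they move by at most $Cd_0$ when the drift is changed. The second drift and its derivative are Lipschitz, and (ii) follows.

The first claim of (iii) follows from (i). Also $\dot\zeta_t=S(y_{t+\tau})-S(y_t)=-a_t\zeta_t$ with $M/2\le a_t\le2R$. Thus $|\operatorname{Re}\zeta-z_j|\le C(\ell_j+|\zeta_t-z_j|)$ for $t\le2\theta_j$. Since $\ell_j\ge ch$,
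$$e^{-|\zeta_t-z_j|/(4h)}\le Ce^{-c_1|\operatorname{Re}\zeta-z_j|/\ell_j}.$$
It remains to note that $\int_{\theta_j}^{2\theta_j}e^{-|\zeta_t-z_j|/(4h)}dt\le Ch/|z_j|$. Indeed, while $|\zeta_t|\ge|z_j|/2$ the motion is monotone with speed at least $c|z_j|$, and otherwise the integrand is at most $e^{-|j|/8}$. □

**Lemma 5**
Assume (5). Let $\Phi>0$ have a $(C/h)$-Lipschitz logarithm, and let $\phi$ be holomorphic on $\mathcal D$ with $|\phi(\zeta)|\le\Phi(\operatorname{Re}\zeta)$. Then, on $\mathbb R$:

(i) $|\Gamma^S\phi|+h|(\Gamma^S\phi)'|\le C\Phi$.

(ii) $|\Gamma^{\widetilde S}\phi-\Gamma^S\phi|\le C\lambda h^{-1}\rho\,\Omega\,\Phi$.

(iii) $\big|\mathbb E\,(\Gamma^{\widetilde S}\phi)(Z_0^S(\zeta,\varepsilon B))-\phi(\zeta)\big|\le C\big(h^{s-1}+h^{-1}\rho\,\Omega(\zeta)\big)\Phi(\zeta)$.

*Proof.* For $0\le k\le m$, let $|\phi|_{k,\Phi}$ be the supremum of $|\phi(\zeta)|/\Phi(\operatorname{Re}\zeta)$ over $|\operatorname{Im}\zeta|<c_0h(1-k/(2m))$.

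Take $\zeta$ in the strip of index $k+1$. On the disc of radius $c_0h/(4m)$ about $\zeta$, Cauchy's estimate gives
$$|\phi'|\le Cmh^{-1}|\phi|_{k,\Phi}\,\Phi(\operatorname{Re}\zeta).$$
For either regularized drift, $|Z_0(\zeta,w^*)-\zeta|\le C\varepsilon\lambda\le Ch\lambda^{-2}$, so this point lies in the disc. Using (9) and Lemma 4(ii) for the second inequality, we get for small $h_0$
$$|(I-A^S)\phi|_{k+1,\Phi}\le\tfrac12|\phi|_{k,\Phi},\qquad |(A^{\widetilde S}-A^S)\phi|_{k+1,\Omega\Phi}\le C\lambda h^{-1}\rho\,|\phi|_{k,\Phi}.$$
The first inequality also holds for $\widetilde S$ and for the weight $\Omega\Phi$. It gives $|\Gamma^S\phi|_{m,\Phi}\le2$, and (i) follows by Cauchy's estimate. For (ii), sum over $k$ the identity
$$(I-A^{\widetilde S})^k-(I-A^S)^k=\sum_{l<k}(I-A^{\widetilde S})^l(A^S-A^{\widetilde S})(I-A^S)^{k-1-l}$$
and use $\sum k2^{1-k}<\infty$.

For (iii), note that
$$|\phi-A^{\widetilde S}\Gamma^{\widetilde S}\phi|=|(I-A^{\widetilde S})^m\phi|\le2^{-m}\Phi\le h^s\Phi.$$
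Replacing $w^*$ by $\varepsilon B$ in the outer operator costs at most $Ce^{-c\lambda^2}\Phi$, by (i) and Lemma 1(i). Finally, $Z_0^{\widetilde S_h}$ and $Z_0^S$ both lie within $C\|w\|$ of $\zeta$, and they differ by at most $\mathcal E(h^s+\rho\,\Omega(\zeta))$. The derivative bound in (i) completes the proof. □

**Proof of Lemma 2.**
Drop the indices $(j,\Delta)$. Gaussian integration by parts, with $k$ from Lemma 1(ii), gives
$$\beta(\zeta)=\frac1{\theta_j}\int_{\theta_j}^{2\theta_j}\mathbb E\,I_t\,dt,\qquad I_t=K_h(Z_t-z_j)\,N_t+\varepsilon^2K_h'(Z_t-z_j)\,\partial_kZ_t .$$
Here $|N_t|\le C\|w\|$, and $\varepsilon^2\|k\|/h\le C\varepsilon^2\lambda^2/h\le C\varepsilon$. The function $K$ and its first two derivatives are bounded by $Ce^{-|x|}$ on $|\operatorname{Im}x|\le1$. With $\chi_t=h^{-1}e^{-|\zeta_t-z_j|/h}$, it follows that
$$|I_t|\le\mathcal E\,(\varepsilon+\|w\|)\,\chi_t .$$

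Now take two drifts as in Lemma 4(ii). Both versions of $N_t$ vanish at $w=0$, so they differ by at most $C\|w\|(d_0+d_1)$. For the kernel factors, use the mean value inequality if the two values of $Z_t$ are within $h$, and the triangle inequality otherwise. This gives
$$|I_t^{(1)}-I_t^{(2)}|\le\mathcal E\,(\varepsilon+\|w\|)\,(d_0/h+d_1)\,(\chi^{(1)}_t+\chi^{(2)}_t).$$
By (8), (9) and Lemma 4(iii),
$$|\beta^{S_h}|\le C\varepsilon\Phi_j,\qquad |\beta^{\widetilde S_h}-\beta^{S_h}|\le C\varepsilon h^{-1}\rho\,\Omega\,\Phi_j\quad\text{on }\mathcal D,$$
with the weights evaluated at the real part, and
$$|\beta^S-\beta^{S_h}|\le C\varepsilon h^{s-1}\Phi_j\quad\text{on }\mathbb R .$$

The first claim now follows from Lemma 5(iii) with $\widetilde S=S$, and the second from Lemma 5(i). For the third, write
$$\gamma^{\widetilde S}-\gamma^S=\Gamma^{\widetilde S}(\beta^{\widetilde S_h}-\beta^{S_h})+(\Gamma^{\widetilde S}-\Gamma^S)\beta^{S_h}.$$
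By Lemma 5(i) and (ii), this is at most $C\lambda\varepsilon h^{-1}\rho\,\Omega\Phi_j$ in absolute value, and $\lambda\varepsilon/h\le\lambda^{-2}$. □

**Proof of Lemma 3.**
Lemma 4(ii) gives $|e_\Delta|\le C\rho\,\Omega$ and $|e_\Delta'|\le C\rho_1\Omega$. For the long lag, differentiate $F(\zeta_t)=\zeta_{t+\tau}$ along a noiseless trajectory. With $x=\Psi(z)$ and $z\ne0$,
$$F'(z)=\frac{S(y_{2\tau}(x))-S(y_\tau(x))}{S(y_\tau(x))-S(x)} .$$
In absolute value, the denominator is at least $M|z|$ and the numerator is at most $R|z|$. Each changes by at most $C\rho\,\Omega(z)$ when $S$ is replaced by $\widetilde S$. Hence
$$|e_{2\tau}'(z)|\le C\rho\,\Omega(z)/|z|.$$
Since $\log\Omega$ is $C\lambda^{3/2}$-Lipschitz, (i) follows. For the bound with $\rho/|z_j|$, use the last display if $|z-z_j|\le|z_j|/2$, and $|e_{2\tau}|\le C\rho\,\Omega$ otherwise.

For (ii), write $\Psi,F$ for the maps of $S$, and $\widetilde\Psi,\widetilde F$ for those of $\widetilde S$. By (4),
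$$(\widetilde\Psi-\Psi)(z)=(\widetilde\Psi-\Psi)(F(z))+\widetilde\Psi(\widetilde F(z))-\widetilde\Psi(F(z)).$$
The map $F$ preserves signs and satisfies $|F(z)|\le e^{-M\tau}|z|$. Iterating, we obtain
$$|\widetilde\Psi-\Psi|(z)\le C\sum_{k\ge0}|e_{2\tau}(F^k(z))| .\tag{10}$$

Let $|\Psi(z)|\le r'$. If $|z|\ge h$, there is a grid point $z_j$ between $0$ and $z$ within distance $h$ of $z$. By (i) and (7),
$$|e_{2\tau}(z)|\le C\Omega(z)\Big(\frac{h^s}{\log^2(e|z|/h)}+\frac\rho{\lambda^2}+h\sqrt{\frac{\rho\rho_1}{|z|}}\Big).$$
If $|z|<h$, then $|e_{2\tau}(z)|\le C\rho_1|z|$, because $e_{2\tau}(0)=0$. Along the orbit in (10), $\Omega$ does not increase, the moduli decrease geometrically, and at most $C\lambda$ of them exceed $h$. Therefore
$$|\widetilde\Psi-\Psi|(z)\le C\,\Omega(z)\,\Theta,\qquad \Theta=h^s+\rho/\lambda+h\rho_1+\sqrt{h\rho\rho_1}.\tag{11}$$

Now let $|x|\le r'$ and $z=D(x)$. If $|z|<h$, then $|g(x)|\le Ch\rho_1$, because $g(0)=0$. Otherwise choose $z_j$ as above and put $\Delta=2\tau/|j|$. Let $y_t$ and $\widetilde y_t$ be the flows of $S$ and $\widetilde S$ started at $\Psi(z_j)$ and $\widetilde\Psi(z_j)$. Their difference $u_t=\widetilde y_t-y_t$ solves $\dot u_t=-a_tu_t+g(y_t)$ with $M\le a_t\le R$. Hence
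$$\Delta\,e_\Delta(z_j)=u_\Delta-u_0=\big(e^{-\int_0^\Delta a_v\,dv}-1\big)u_0+\int_0^\Delta e^{-\int_t^\Delta a_v\,dv}g(y_t)\,dt .$$
By the mean value theorem, some $t\in[0,\Delta]$ satisfies $|g(y_t)|\le C(|e_\Delta(z_j)|+|u_0|)$. The point $y_t$ lies between $0$ and $x$, within $Ch$ of $x$. With (7) and (11), we conclude that $|g(x)|\le C\omega(x)\Theta$.

For $|x|>r'$ we have $|g(x)|/\omega(x)\le2R|x|/\omega(x)\le h^s$. Thus $\rho\le C\Theta$. Since $\rho<\infty$ and $\lambda$ is large, this implies
$$\rho\le C(h^s+h\rho_1).$$
Finally, apply Markov's polynomial inequality to the Taylor polynomial of $g$ on intervals of length $Jh$, where $J\ge 1$ is fixed. On such intervals $\omega$ varies by a bounded factor if $h_0$ is small. We get
$$h\rho_1\le C(\rho/J+J^{s-1}h^s),$$
with $C$ independent of $J$. Taking $J$ large gives $\rho\le Ch^s$. □

**Proof of Theorem 1.**
The claim is trivial if $h>h_0$. Otherwise (5) holds, and
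$$nh\ge L,\qquad nh^{2s+1}\ge L\varepsilon^2.$$
The constants below do not depend on $L$ until the last line. An observed path has the form $X^S(\zeta,\varepsilon B)$, where $\zeta=D(\psi)$ has a bounded density.

*Step 1: a good event.* Put $\Phi_j^+(\zeta)=\ell_j^{-1}e^{-c_1|\zeta-z_j|/(2\ell_j)}$. Since $\ell_j\lambda^{3/2}$ is small, $\Omega\Phi_j\le\Omega(z_j)\Phi_j^+$. Define
$$W_j=\frac1{\theta_j}\int_{\theta_j}^{2\theta_j}K_h(Z_t-z_j)\,dt,\qquad W_j^+=\frac1{\theta_jh}\int_{\theta_j}^{2\theta_j}e^{-|Z_t-z_j|/(2h)}\,dt+\Phi_j^+(Z_0).$$
A bar will denote the average over the subjects. Let $p=4/b$, and let $\xi$ be one of $W_j$, $W_j^+$ and $U^S_{j,\Delta}$. The bracket in $Q^S_{j,\Delta}$ equals $N_t+(w(t+\Delta)-w(t))/\Delta$. So Lemmas 1, 2 and 4(iii), with the inequalities of Minkowski and Hölder, give
$$\mathbb E[|\xi|^p\mid\zeta]^{1/p}\le C\sigma\,\Phi_j^+(\zeta).$$
Here $\sigma=1$ for $W_j$ and $W_j^+$, and $\sigma=\varepsilon\theta_j^{-1/2}|j|^{(1-b)/2}$ for $U^S_{j,\Delta}$.

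Thus $\mathbb E|\xi|^p\le C\sigma^p\ell_j^{1-p}$ and $\mathbb E\xi^2\le C\sigma^2/\ell_j$. Since $n\ell_j\ge c$, Rosenthal's inequality yields
$$\big(\mathbb E|\bar\xi-\mathbb E\xi|^p\big)^{1/p}\le C\sigma(n\ell_j)^{-1/2}.$$
The right side is at most $C(L|j|\theta_j)^{-1/2}$ for $W_j$ and $W_j^+$. It is at most $CL^{-1/2}h^s\theta_j^{-1}|j|^{-b/2}$ for $U^S_{j,\Delta}$.

As for the means, $\mathbb EW_j^+\le C$, and Lemma 2 gives
$$|\mathbb EU^S_{j,\Delta}|\le Ch^s\lambda^{-3}\le h^s\theta_j/2.$$
If $|\Psi(z_j)|\le r'$, then $\mathbb EW_j\ge c$. Indeed, for $t\le2\theta_j$ the set $\{x:|y_t(x)-\Psi(z_j)|\le h\}$ has length at least $2h$. It lies within $C\lambda^{-2}$ of $\Psi(z_j)$, hence inside $[-1,1]$. For an effect in this set and for bounded $\|B\|$, we have $K_h(Z_t-z_j)\ge c/h$.

Apply Markov's inequality and sum over $\mathcal J$. The series converge because $pb/2=2$ and $p>4$. Outside an event of probability $CL^{-p/2}$,
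$$|\bar U^S_{j,\Delta}|\le h^s\theta_j,\qquad \bar W_j^+\le C,\qquad \bar W_j\ge c,\tag{12}$$
the first two bounds for all indices, and the last whenever $|\Psi(z_j)|\le r'$. Choose $L$ so that this probability is at most $\eta$.

*Step 2: every solution of (6) is accurate.* Work on the event (12). By Lemmas 2 and 4, $\bar U^{\widetilde S}_{j,\Delta}\to\bar U^S_{j,\Delta}$ as $\rho\to0$, and locally uniform convergence in $\Sigma$ implies $\rho\to0$. So some element of the dense sequence satisfies (6).

For any such $\widetilde S$,
$$U^S_{j,\Delta}-U^{\widetilde S}_{j,\Delta}=\frac1{\theta_j}\int_{\theta_j}^{2\theta_j}K_h(Z_t-z_j)\,e_\Delta(Z_t)\,dt+(\gamma^{\widetilde S}_{j,\Delta}-\gamma^S_{j,\Delta})(Z_0).$$
Average over the subjects. By (6), (12), Lemma 2 and Lemma 3(i),
$$\bar W_j\,|e_\Delta(z_j)|\le3h^s\theta_j+C\,\Omega(z_j)\big(\lambda^{-2}\rho+h\Lambda_{j,\Delta}\big)\bar W_j^+ .$$
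This gives (7), so $\rho\le Ch^s=CL^s\varrho$. Since $\omega=1$ on $[-r,r]$, the theorem follows. □

**Proof of Theorem 2.**
We construct two pairs of drifts. Within each pair, the laws of the sample are at total variation distance at most $1/2$. The two drifts also stay $c\alpha$ apart in $\mathbb L^1(-r,r)$ under arbitrary separate translations of size at most $r/2$. The two-point argument then gives an error of order $\alpha$ with probability at least $1/4$.

*The saturation term.* Put $S_\pm(x)=-x\pm\alpha\sin(kx)$, where $k=C_2\sqrt{\log n}/\varepsilon$ and $\alpha=c_2k^{-s}$. These drifts belong to $\Sigma$ for small $c_2$.

By Lemma 1(iii), the function $t\mapsto t$ lies in $\mathcal H$. Hence $B(t)=\sigma\xi t+B^\perp(t)$, where $\sigma>0$ and $\xi\sim\mathcal N(0,1)$ is independent of $B^\perp$. Put $v=\psi-\varepsilon\sigma\xi$. Then
$$X(t)=\int_0^t\big[-X(u)+\alpha\sin(kX(u)+\varphi)\big]du-tv+\varepsilon B^\perp(t),$$
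where $\varphi=k\psi$ under $S_+$ and $\varphi=k\psi+\pi$ under $S_-$. So $X$ is the same function of $(v,\ \varphi\bmod2\pi,\ B^\perp)$ under both drifts.

Given $v$, the effect is Gaussian with variance $\varsigma^2\ge c\varepsilon^2$. By Fourier expansion, the conditional law of $\varphi\bmod2\pi$ is within $\sum_{l\ge1}e^{-l^2k^2\varsigma^2/2}$ of the uniform law in total variation. This is at most $1/(4n)$ for large $C_2$, which gives the required bound for the sample.

If the two translations differ by at most $1/k$, the difference of the translated drifts is a constant plus a sinusoid of amplitude at least $\alpha$. Otherwise its modulus is everywhere at least $1/k-2\alpha\ge\alpha$. This proves the separation.

*The other two terms.* Assume $n\le\varepsilon^{1-2s}$. Take $h=c_3/n$ if $\varepsilon\le n^{-s}$, and $h=(\varepsilon^2/n)^{1/(2s+1)}$ otherwise. In both cases $\varepsilon\le h$ and $nh^{2s-1}\le1$, for large $n$. Let $\chi$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put
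$$S_0(x)=-x,\qquad S_1(x)=-x+\alpha\chi(x/h),\qquad \alpha=c_2h^s .$$
Both drifts belong to $\Sigma$ for small $c_2$. After the translations, their difference takes two values $\alpha$ apart, each on an interval of length at least $r/4$. This proves the separation.

Write $\mathsf H$ for the Hellinger distance. For $u\sim f_0$, let $f_1$ be the density of $u'=u+\alpha\chi(u/h)$. A change of variables gives
$$\mathsf H^2(f_0,f_1)=\int\Big(\sqrt{f_0(u)}-\sqrt{f_0(u')\,du'/du}\Big)^2du\le C\alpha^2/h\le Cc_2^2/n .$$
It therefore suffices to compare $(S_0,f_0)$ with $(S_1,f_1)$.

Fix $u$. For $\vartheta\in[0,1]$, let $P_{u,\vartheta}$ be the law of the solution of
$$dX^\vartheta=\big[-(X^\vartheta+u)+\vartheta q(X^\vartheta)\big]dt+\varepsilon\,dB,\qquad q(x)=\alpha\big[\chi((x+u')/h)-\chi(u/h)\big].$$
The endpoints $\vartheta=0$ and $\vartheta=1$ correspond to $(S_0,u)$ and $(S_1,u')$. We have $X^\vartheta(t)+u=ue^{-t}+O(\alpha+\varepsilon\|B\|)$. So $q$ and $q'$ vanish along the whole path outside the event
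$$\mathcal A_u=\{|u|\le Ch(1+\|B\|_b)\}.$$
Outside this event $X^0=X^1$, and hence
$$\int\mathsf H^2(P_{u,0},P_{u,1})f_0(u)\,du\le Ch.\tag{13}$$

For a second bound, observe that $\partial_\vartheta X^\vartheta$ is the derivative of $X^\vartheta$ with respect to $B$ in the direction $v=\varepsilon^{-1}\int_0^\cdot q(X^\vartheta)\,dt$. By Lemma 1(iii), $v$ is a $C^1$ function of $B$, from the Hölder norm into $\mathcal H$, and
$$\|v\|_{\mathcal H}\le C\varepsilon^{-1}\|q(X^\vartheta)\|_b,\qquad \|v'\|_{\rm op}\le C\|q'(X^\vartheta)\|_b .$$
Its Malliavin derivative $\nabla v$ satisfies $\|\nabla v\|_{\rm HS}^2=\mathbb E'\|v'[B']\|^2_{\mathcal H}\le C\|v'\|_{\rm op}^2$, where $B'$ is an independent copy of $B$.

On $\mathcal A_u$ we have $\|X^\vartheta\|_b\le Ch(1+\|B\|_b)$. We use the standard inequality $\mathbb E(\operatorname{div}v)^2\le\mathbb E\|v\|_{\mathcal H}^2+\mathbb E\|\nabla v\|_{\rm HS}^2$ for the Skorokhod integral [16, Proposition 1.3.1]. Since $\varepsilon\le h$, it gives
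$$\mathbb E(\operatorname{div}v)^2\le\mathcal I(u):=C\alpha^2\varepsilon^{-2}\,\mathbb E\big[(1+\|B\|_b)^2\mathbb 1_{\mathcal A_u}\big].$$

Integration by parts gives $\partial_\vartheta\mathbb E\,\phi(X^\vartheta)=\mathbb E[\phi(X^\vartheta)\operatorname{div}v]$ for smooth bounded cylindrical $\phi$. The integrated identity extends to all bounded measurable $\phi$ by a monotone class argument. By the Cauchy–Schwarz inequality, the probabilities $p_l(\vartheta)$ of any finite partition of the path space then satisfy $\sum_l\dot p_l^2/p_l\le\mathcal I(u)$. Integrating in $\vartheta$ and taking the supremum over partitions gives $\mathsf H^2(P_{u,0},P_{u,1})\le\mathcal I(u)/4$. Hence
$$\int\mathsf H^2(P_{u,0},P_{u,1})f_0(u)\,du\le Ch\alpha^2/\varepsilon^2.\tag{14}$$

Use (13) for the first choice of $h$ and (14) for the second. By convexity, the two path laws with known density $f_0$ satisfy $n\mathsf H^2\le C(c_3+c_2^2)$. For small $c_2$ and $c_3$ this is at most $1/4$, so the samples are at total variation distance at most $1/2$. □

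**Proof of Theorem 3.**
(i) The claim is trivial if $h'>h_0$. Otherwise (5) holds for $h'$, and we define $\omega$, $\Omega$ and $\rho$ with $h'$ and $\widetilde S=\widehat S$. Since $s\ge\delta+1$ and $\varepsilon^2/n\le h'^{\,2\delta+3}$, we have $\varrho\le3h'^{\,\delta+1}$. By Theorem 1 on $[-r',r']$, the bound $\rho\le Ch'^{\,\delta+1}$ holds with probability at least $1-\eta/2$. Condition on a first half of the sample for which it holds.

For $|x|\le r$, put $\Phi(\zeta)=h'^{-1}e^{-|\zeta-D(x)|/h'}$. By Lemma 4, $|\phi_x|\le C\Phi$ on the strip. Also $\int\Omega\Phi\le C$, because $\Omega(D(x))=1$. Lemma 5(iii) therefore gives
$$\big|\mathbb E\widehat f(x)-\mathbb E\,\phi_x(D(\psi))\big|\le C(h'^{\,s-1}+\rho/h')\le Ch'^{\,\delta}.$$
By Lemma 4(ii), $|\Psi^{\widehat S_{h'}}(D(u))-u|\le C(h'^{\,s}+\rho\,\omega(u))$. Hence
$$|\phi_x(D(u))-G_{h'}(u-x)|\le Ch'^{\,\delta}\,(\Omega\Phi)(D(u)),$$
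and so $|\mathbb E\widehat f(x)-(G_{h'}\star f)(x)|\le Ch'^{\,\delta}$.

Taylor's formula gives $\|G_{h'}\star f-f\|_{\mathbb L^2}\le Ch'^{\,\delta}$ on the Nikol'ski class [17, Section 1.2]. Lemma 5(i) gives $\mathbb V\mathrm{ar}\,\widehat f(x)\le C/(nh')\le Ch'^{\,2\delta}$. Markov's inequality concludes.

(ii) The paths are a randomization of the effects, so the lower bound $n^{-\delta/(2\delta+1)}$ for direct observations applies. It follows in the usual way from Fano's lemma, applied to $f_0$ plus signed bumps of width $n^{-1/(2\delta+1)}$ inside $(-r,r)$ [17, Chapter 2].

For the other term, take $f_\pm(u)=f_0(u)(1\pm\alpha\sin ku)$, with $\alpha=ck^{-\delta}$ and $k$ as in the proof of Theorem 2. These densities belong to $\mathcal F_\delta$ and are $c\alpha$ apart in $\mathbb L^2(-r,r)$. For $S(x)=-x$, the path is a function of $(v,B^\perp)$. Relative to its law under $f_0$, the variable $v$ has density $1\pm\alpha\,\mathbb E[\sin k\psi\mid v]$ under $f_\pm$. Since
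$$|\mathbb E[\sin k\psi\mid v]|\le e^{-k^2\varsigma^2/2}\le1/(4n),$$
the two-point argument applies. □
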